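# Efficient estimation for generalized partially linear single-index models in one pass with nearly minimal memory

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how much memory is needed to estimate the coefficients of a generalized partially linear single-index model efficiently when each of $n$ independent observations is read only once. We consider identifiable models with nonsingular information, bounded covariates and bounded index densities. The single-index link function has Hölder smoothness $p\ge1$. The weighted conditional means of the covariates given the index have smoothness $q\in(0,1]$, uniformly near the true direction. If $q>1/2$, we construct an asymptotically normal estimator that attains the semiparametric information bound with $O(\log n)$ bits, the order needed just to record the answer. If $q\le1/2$, the bound is attained with $O(n^{(1-2q)/(2p+2q)+\epsilon})$ bits for any $\epsilon>0$, under a local nondegeneracy condition on the index distribution when $p>1$. For $q<1/2$ this exponent cannot be lowered: with a smaller one, no one-pass estimator is uniformly root-$n$ consistent, even in a Gaussian partially linear submodel.

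Keywords: asymptotic normality; memory lower bound; multilevel Monte Carlo; quasi-likelihood; semiparametric efficiency; single-index model; streaming data

## 1. Introduction

Generalized linear models describe the mean of a response through finitely many coefficients. They can be fitted efficiently without keeping the data, since averaged stochastic approximation needs only one pass and a fixed number of registers [14]; see also [8]. Nonparametric regression is different. A rate-optimal estimate of a smooth curve occupies polynomially many bits, and one-pass methods with nearly this cost are given in [15,22].

The generalized partially linear single-index model (GPLSIM) of [3] lies between these cases. The parameter of interest has finite dimension, but it is tied to an unknown curve. Wang and Cao [20] obtained asymptotic normality and efficiency of a spline quasi-likelihood estimator, with computational cost as a main motivation. Their Theorem 2 requires link smoothness $p>3$, an index density bounded away from zero, and a number of knots much larger than $n^{1/(2p+2)}$ and much smaller than $n^{1/8}$. Their algorithm makes repeated passes through the sample.

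Efficient estimators for closely related models appear in [5,13]. For single-index models with identity link, later work reduced the assumption on the curve to a square-integrable second derivative [11], or to convexity and a Lipschitz bound [12]. The recent paper [21] studies the further gain available when the errors are independent of the covariates. All these methods use the stored sample.

There is a natural reason to expect a polynomial cost even from an online method. The bias of an estimated efficient score is governed by the product of two nuisance errors; see, for example, [4]. One error concerns the single-index link function. The other concerns weighted conditional means of the covariates given the index, whose smoothness we denote by $q$. With $K$ knots the product of the approximation errors is of order $K^{-p-q}$, which calls for $K\gg n^{1/(2p+2q)}$. For $q=1$ this is the knot condition of [20].

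We show that these coefficients need not be held at the same time. For identifiable models with bounded covariates, under the conditions in Appendix A.1, the conclusion of Theorem 2 of [20] is obtained in one pass with $O(\log n)$ bits whenever $q>1/2$. The single-index link function need only be Lipschitz, and the index density need not be bounded below. For $0<q\le1/2$, the memory required is essentially the $(1-2q)$th power of the usual number of knots. A minimax lower bound in a Gaussian partially linear submodel matches this exponent for every $p\ge1$. We know of no earlier efficient estimator for this model with subpolynomial memory, and of no earlier result identifying its memory exponent.

The construction adapts multilevel Monte Carlo [9,10], which was combined with stochastic approximation in [7]. Its local fits are Robbins–Monro recursions [16], and its stages grow geometrically as in [8]. The main new step is to estimate the change in the efficient score between two resolutions from a few randomly chosen knot intervals.

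The lower bound perturbs two nuisance functions with common random signs, as in [17]. It also uses chi-square and trace bounds for short messages [1,2]. Memory lower bounds for other statistical problems are given in [6,18]. Here the covariates themselves reveal the signs, and the proof must show that a small memory cannot exploit this.

Section 2 introduces the model and Section 3 the estimator. The theorems are stated in Section 4. Section 5 treats initial values and storage, Section 6 gives examples, and Section 7 discusses what remains open. Conditions and proofs are in the Appendix.

## 2. Generalized partially linear single-index models

Let $O=(Y,\mathbf T)$, where $\mathbf T=(\mathbf X^\top,\mathbf Z^\top)^\top\in R^{d_1}\times R^{d_2}$. The covariates are bounded, and are scaled so that $\|\mathbf X\|\le1$ and $\|\mathbf Z\|\le1$. For a known link $g$, write $\mu=g^{-1}$ and assume
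$$
E(Y\mid\mathbf T)=\mu(m_0),\qquad m_0=m_0(\mathbf T)=\eta_0(\alpha_0^\top\mathbf X)+\beta_0^\top\mathbf Z, \tag{2.1}
$$
with $\operatorname{Var}(Y\mid\mathbf T)=\sigma^2V\{\mu(m_0)\}$ for a known function $V$. The unit vector $\alpha_0$ has a positive first coordinate.

As in [20], put $\alpha(\tau)=(\sqrt{1-\|\tau\|^2},\tau^\top)^\top$, with Jacobian $\mathbf J(\tau)$. Let $\theta=(\tau^\top,\beta^\top)^\top\in R^d$, where $d=d_1+d_2-1$. Write $U_\tau=\alpha(\tau)^\top\mathbf X$ and $U_0=U_{\tau_0}$. When $d_1=1$, the parameter $\tau$ is absent. Define
$$
\rho_l(m)=\frac{\mu'(m)^l}{\sigma^2V\{\mu(m)\}},\qquad \rho=\rho_2(m_0),\qquad h_\tau(u)=\frac{E(\rho\mathbf T\mid U_\tau=u)}{E(\rho\mid U_\tau=u)} .
$$
The two blocks of $h_{\tau_0}$ are the functions $\Upsilon$ and $\Gamma$ of [20]. With $\mathbf A_0=\operatorname{diag}\{\eta_0'(U_0)\mathbf J^\top(\tau_0),\mathbf I_{d_2}\}$, set
$$
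\xi=\mathbf A_0\{\mathbf T-h_{\tau_0}(U_0)\},\qquad \ell^*(O)=\{Y-\mu(m_0)\}\rho_1(m_0)\xi,\qquad \mathbf D=E(\rho\,\xi\xi^\top). \tag{2.2}
$$

Let $O_1,\dots,O_n$ be independent copies of $O$. A *one-pass estimator with $B_n$ bits* is a function of the last term of a sequence
$$
S_i=F_{n,i}(S_{i-1},O_i,\zeta_i)\in\{0,1\}^{B_n},\qquad i=1,\dots,n.
$$
Here $S_0$ is fixed, the maps $F_{n,i}$ are measurable, and the $\zeta_i$ are independent auxiliary random variables. Past observations and past random choices are available only through the state.

## 3. Estimation method

Let $p\ge1$ and $0<q\le1$ be the smoothness orders in Appendix A.1, and fix $0<a\le q/12$. Choose a power of two $N=N_n\to\infty$ and a number $\Lambda=\Lambda_n\to\infty$ such that
$$
N\le(\log n)^{1/2},\qquad \Lambda\le\log N,\qquad \sup_{|m|\le2\Lambda}|\mu(m)|\le N
$$
for large $n$. Both sequences may increase arbitrarily slowly. For a power of two $K$, let $\mathcal I_K$ be the partition of $[-1,1]$ into $K$ equal intervals, called cells.

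The first $\lceil\sqrt n\rceil$ observations supply initial values $\tilde\theta$, $\tilde\eta$, $\tilde{\mathbf D}$ and a radius $L$, as described in Section 5.1. The function $\tilde\eta$ is a linear spline on $\mathcal I_N$ with $|\tilde\eta'|\le\Lambda$. At a given $\theta$, put
$$
\mathbf A(u)=\operatorname{diag}\{\tilde\eta'(u)\mathbf J^\top(\tau),\mathbf I_{d_2}\}.
$$
This matrix has a constant value $\mathbf A_I$ on each cell $I\in\mathcal I_K$, $K\ge N$.

*Local fits.* Let $r=\lceil p\rceil$. For $I\in\mathcal I_K$ with midpoint $u_I$, write $\phi=(1,x,\dots,x^{r-1})^\top$, where $x=K(U_\tau-u_I)$. A fit of length $t$ uses two batches of $t$ observations.

In the first batch, start from $\mathbf c=0$. At the $k$th observation with $U_\tau\in I$, update
$$
\mathbf c\leftarrow\Pi_L\Big[\mathbf c+\frac\Lambda k\{Y^{(k)}-\mu(\mathbf c^\top\phi+\beta^\top\mathbf Z)\}\phi\Big]. \tag{3.1}
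$$
Here $Y^{(k)}$ is $Y$ clipped to $[-\sqrt k,\sqrt k]$, and $\Pi_L$ is the projection onto the centered Euclidean ball of radius $L$. The final value gives $\hat m=\mathbf c^\top\phi+\beta^\top\mathbf Z$.

In the second batch, restart the count, set $\mathbf H=0$, and update
$$
\mathbf H\leftarrow\Pi_\Lambda\Big[\mathbf H+\frac\Lambda k\rho_2(\hat m)(\mathbf T-\mathbf H\phi)\phi^\top\Big], \tag{3.2}
$$
using the Frobenius norm. The final value gives $\hat h=\mathbf H\phi$. For a new observation with $U_\tau\in I$, the fitted score is
$$
\psi_K(O)=\{Y-\mu(\hat m)\}\rho_1(\hat m)\mathbf A_I(\mathbf T-\hat h). \tag{3.3}
$$

*The multilevel score.* Suppose $\nu$ new observations are available. Let $\bar K$ be the least power of two with $\bar K^{p+q}\ge\nu^{1/2+a}$, and define
$$
t_K=\lfloor\min(K^{2p+1},\nu^{1-a})\rfloor,\qquad M_K=\lceil K^{1-2q+2a}\rceil,\qquad R_K=\lceil\nu K^{-a}/t_K\rceil .
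$$
For $K=2N,4N,\dots,\bar K$ in turn, repeat the following steps $R_K$ times, always on fresh observations.

1. Draw cells $I_1,\dots,I_{M_K}$ independently and uniformly from $\mathcal I_{K/2}$.
2. Fit these cells in parallel, with length $t_{K/2}$. Then fit their halves in parallel, with length $t_K$.
3. Let $\Delta_I$ be the average of $1(U_\tau\in I)(\psi_K-\psi_{K/2})$ over the next $t_K$ observations. Compute
$$
W_K=\frac K{2M_K}\sum_{j=1}^{M_K}\Delta_{I_j},
$$
and discard the fits.

Let $\bar W_K$ be the average over the repetitions. Together these levels use $O(\nu N^{-a})=o(\nu)$ observations.

Divide the remaining observations into as many complete cycles as possible. In each cycle, fit all cells of $\mathcal I_N$ with length $t_N$, and then average $\psi_N$ over $t'=t_N\lceil N^a\rceil$ observations. Let $\bar W_N$ be the average over the cycles, and put
$$
\mathbf S_\nu(\theta)=\bar W_N+\bar W_{2N}+\dots+\bar W_{\bar K}. \tag{3.4}
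$$
The expectations telescope. Thus $\mathbf S_\nu$ has the mean of a score fitted on $\bar K$ cells, although that fit is never stored.

*The estimator.* Put $s_n=\lfloor\frac12\log_2n\rfloor$ and $\nu_s=\lfloor2^{s-s_n-1}(n-\lceil\sqrt n\rceil)\rfloor$. Starting from $\theta^{(0)}=\tilde\theta$, use successive batches to compute
$$
\theta^{(s)}=\theta^{(s-1)}+\tilde{\mathbf D}^{-1}\mathbf S_{\nu_s}(\theta^{(s-1)}),\qquad
\hat\theta=\frac{\sum_{s=1}^{s_n}\nu_s\theta^{(s)}}{\sum_{s=1}^{s_n}\nu_s}. \tag{3.5}
$$
Finally, let $\hat\alpha=\alpha(\hat\tau)$. If a step is undefined, the procedure returns $\hat\theta=0$.

The dispersion $\sigma^2$ need not be known. Replacing it by one rescales the step in (3.2) by a constant, which does not affect the proofs, and the factor cancels in (3.5).

## 4. Asymptotic properties of the estimators

### 4.1. Estimation of the nonparametric component

Let $h_{\tau,K}$ minimize $E\rho\|\mathbf T-h(U_\tau)\|^2$ among piecewise polynomials $h$ of degree less than $r$ on $\mathcal I_K$. Write $\delta=\|\theta-\theta_0\|$ and $\pi_I=P(U_\tau\in I)$. Let $L_0$ be the maximum of $|\eta_0|$ on the support of $U_0$. The error of a local fit is
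$$
e_I=\operatorname*{ess\,sup}_{\mathbf T:\,U_\tau\in I}\big\{|\hat m-m_0|+\|\hat h-h_{\tau,K}(U_\tau)\|\big\}.
$$

**Theorem 1.** *Assume Conditions (C1)–(C3) in Appendix A.1, and let $L_0+1/2\le L\le L_0+3$. For sufficiently small $\delta$ and large $n$, every fit of length $t$ on a cell $I\in\mathcal I_K$ with $K\ge N$ and $\pi_I>0$ satisfies*
$$
(Ee_I^4)^{1/2}\le C\Big(K^{-2p}+\delta^2+\frac{\Lambda^4}{t\pi_I}\Big).
$$

This is the usual local polynomial rate, up to the slowly increasing factor $\Lambda^4$. It is the only estimate on the fitting errors that we need.

### 4.2. Estimation of the parametric components

Let $\mathbf R=\operatorname{diag}\{\mathbf J(\tau_0),\mathbf I_{d_2}\}$ and
$$
\kappa=\frac{\max(1-2q,0)}{2(p+q)}.
$$

**Theorem 2.** *Under Conditions (C1)–(C5) in Appendix A.1, with $p\ge1$ and $0<q\le1$,*
$$
\sqrt n(\hat\theta-\theta_0)=\mathbf D^{-1}\frac1{\sqrt n}\sum_{i=1}^n\ell^*(O_i)+o_P(1). \tag{4.1}
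$$
*Consequently,*
$$
\sqrt n\begin{pmatrix}\hat\alpha-\alpha_0\\ \hat\beta-\beta_0\end{pmatrix}\longrightarrow N(0,\mathbf R\mathbf D^{-1}\mathbf R^\top)
$$
*in distribution. The estimator uses one pass and*
$$
B_n=\begin{cases}O(\log n),& q>1/2\text{ and }a\le q-1/2,\\ O(n^{\kappa+3a}\log n),& q\le1/2\end{cases}
$$
*bits, where $a\in(0,q/12]$ may be chosen arbitrarily small.*

When $q>1/2$, efficiency is therefore possible with too little memory to record the curve at any polynomial accuracy. Indeed, covering a Hölder ball of order $p$ by $2^B$ balls in $L^2[-1,1]$ requires a radius of order at least $B^{-p}$.

### 4.3. Information bound and memory bound

For exponential-family responses, $\ell^*$ is the efficient score and $\mathbf D$ is the efficient information [3,20]. The calculation remains valid for Lipschitz $\eta_0$. By (A.5) below, the path $(\theta_0+sv,\eta_0+sf)$, with $f$ Lipschitz, has score
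$$
\{Y-\mu(m_0)\}\rho_1(m_0)\{v^\top\mathbf A_0\mathbf T+f(U_0)\}.
$$
Projecting out the terms involving $f$ leaves $v^\top\ell^*$. An estimator that is asymptotically linear in the efficient influence function is regular and efficient [19, Lemma 25.23], so (4.1) gives both properties.

For the memory bound, let $\mathcal P(p,q)$ be the following submodel, with $d_1=d_2=1$:
$$
Y=\eta_0(X)+\beta_0Z+\varepsilon .
$$
The error is standard normal and independent of $(X,Z)$, the variable $X$ is uniform on $[-1,1]$, and $Z\in\{-1,1\}$. We require $|\beta_0|\le1$ and that $\eta_0$ lie in the unit Hölder ball of order $p$. The function $\Gamma(x)=E(Z\mid X=x)$ satisfies $|\Gamma|\le1/2$, and for every $K$ it is within $K^{-q}$ in $L^2(P_X)$ of a step function on $\mathcal I_K$. Every member of $\mathcal P(p,q)$ satisfies (C1)–(C5).

**Theorem 3.**

(i) *A one-pass estimator that is root-$n$ consistent for every $\theta_0$ in a nonempty open subset of $R^d$ must have $B_n\ge(d/2)\log_2n-O(1)$.*

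(ii) *Let $p\ge1$, $0<q<1/2$ and $0<\epsilon<\kappa$. There is $\lambda>0$ such that every one-pass estimator $\check\beta$ with $B_n\le n^{\kappa-\epsilon}$ satisfies*
$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P(p,q)}P\big(|\check\beta-\beta_0|\ge n^{-1/2+\lambda}\big)\ge\frac12 .
$$

(iii) *For $p\ge1$ and $0<q\le1$, expansion (4.1) holds uniformly over $\mathcal P(p,q)$.*

Thus $\kappa$ is the exact memory exponent over $\mathcal P(p,q)$, both for uniform root-$n$ consistency and for uniform efficiency. The transition at $q=1/2$ is the same for every $p\ge1$.

## 5. Computational algorithm

### 5.1. Initial values selection

Consider the following finite list of candidates $(\theta,\eta)$. The vector $\theta$ lies in $N^{-1}\mathbb Z^d$, with $\|\tau\|<1$ and $\|\beta\|\le\Lambda$. The function $\eta$ is a continuous linear spline on $\mathcal I_N$, with knot values in $N^{-2}\mathbb Z$ and $|\eta|,|\eta'|\le\Lambda$. There are at most $\exp(CN\log N)=n^{o(1)}$ candidates.

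Examine them one at a time, each on its own batch of $\lceil n^{1/4}\rceil$ observations. For $m=\eta(U_\tau)+\beta^\top\mathbf Z$, compute the batch average of $\mu(m)^2-2Y\mu(m)$ and add the penalty
$$
N^{-1}\Big\{\|\beta\|^2+\int_{-1}^1\eta'(u)^2\,du\Big\}.
$$
Keep the first minimizer $(\tilde\theta,\tilde\eta)$, and set $L=\lceil\|\tilde\eta\|_\infty\rceil+1$.

Next fit all cells of $\mathcal I_N$ at $\tilde\theta$, with length $t_N=\lfloor N^{2p+1}\rfloor$. Let $\tilde{\mathbf D}$ be the average of
$$
\rho_2(\hat m)\mathbf A(\mathbf T-\hat h)(\mathbf T-\hat h)^\top\mathbf A^\top
$$
over $t_N$ further observations. The whole initial step uses $n^{1/4+o(1)}$ observations.

### 5.2. Rounding and storage

In a fit of length $t$, round the argument of each projection in (3.1) and (3.2) to multiples of $t^{-2}$. Store that argument, and apply the projection when it is read. A fitted cell then occupies $O(\log t)$ bits. This rounding is part of the definition of a fit, including in Theorem 1.

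There are a bounded number of other scalar registers, apart from the spline values and cell labels. Store them with precision $n^{-3}$ and range $[-n^C,n^C]$, and return zero on overflow.

The initial spline and the $N$ coarse fits occupy $O(N\log N)=O(\log n)$ bits. Level $K$ occupies $O(M_K\log n)$ bits, including the sampled cell labels, and this space is reused at the next level. If $q\ge1/2+a$, every $M_K$ equals one. If $q\le1/2$, then
$$
M_{\bar K}\le Cn^{(1-2q+2a)(1/2+a)/(p+q)}\le Cn^{\kappa+3a}.
$$
This proves the memory assertions in Theorem 2.

## 6. Examples

### 6.1. Covariates supported on a ball

Let $d_1\ge2$, and let $\mathbf X$ have a density $f$ bounded away from zero on the unit ball. Suppose $\mathbf Z$ takes finitely many values, and that $f$ and $P(\mathbf Z=\mathbf z\mid\mathbf X=\cdot)$ are Hölder of order $q$ on the ball. Given (C1) and (C2), we verify (C3) and (C4).

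The density of $U_\tau$ is comparable to $(1-u^2)^{(d_1-1)/2}$. On the middle half of any cell it is at least a fixed multiple of its maximum on that cell. Equivalence of norms on polynomials gives (C3).

Next, $h_\tau(u)$ is a ratio of integrals of $q$-Hölder functions evaluated at $u\alpha+\sqrt{1-u^2}\,y$, where $y$ ranges over the unit ball of $\alpha^\perp$. The denominator is bounded below. On an interior cell containing $u$, the oscillation of $h_\tau$ is therefore at most $CK^{-q}(1-u^2)^{-q/2}$. The two end cells have probability $O(K^{-3/2})$ and oscillation $O(K^{-q/2})$. Integrating the squared oscillation gives (C4).

In particular, logistic and Poisson models with such a Lipschitz design, a Lipschitz $\eta_0$ and Condition (C5) can be estimated efficiently with $O(\log n)$ bits. Their index densities vanish at the endpoints, a case excluded in [20].

### 6.2. Partially linear models

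The table compares the number of knots suggested by the product bound with the memory needed over $\mathcal P(p,q)$. Polynomial entries in the last column are exact up to an arbitrarily small change in the exponent.

| $p$ | $q$ | Knots $n^{1/(2p+2q)}$ | Bits for efficiency |
|---|---|---|---|
| $4$ | $1$ | $n^{1/10}$ | order $\log n$ |
| $1$ | $1$ | $n^{1/4}$ | order $\log n$ |
| $1$ | $1/4$ | $n^{2/5}$ | $n^{1/5}$ |
| $4$ | $1/4$ | $n^{2/17}$ | $n^{1/17}$ |

## 7. Conclusions and discussions

Under (C1)–(C5), the efficient limit law of [20] is attainable in one pass, with logarithmic memory when $q>1/2$. For rougher designs, Theorems 2 and 3 determine the memory exponent.

These results concern a new estimator. They assume bounded $\mathbf Z$ and Condition (C4), neither of which is listed in [20]. Theorem 3 shows that design smoothness cannot be dispensed with in a uniform logarithmic memory guarantee. The procedure uses specified values of $p$ and $q$, and we make no claim about its performance at moderate sample sizes.

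The polynomial lower bound is a minimax statement in a partially linear submodel. We have not determined the subpolynomial factors for $q\le1/2$, the leading constant for $q>1/2$, or the effect of allowing several passes.

## Appendix

Constants $c,C>0$ do not depend on $n$, $\nu$, $K$, $I$ or $\theta$. For a random vector, $\|W\|_2=(E\|W\|^2)^{1/2}$ and $\operatorname{var}(W)=E\|W-EW\|^2$. Cells of probability zero are omitted from sums. All bounds are for sufficiently large $n$.

### A.1. Assumptions

Conditions (C3) and (C4) are required uniformly for $\tau$ in a neighborhood of $\tau_0$ and for all powers of two $K$.

- **(C1)** For some $p\ge1$ and $r=\lceil p\rceil$, the derivative $\eta_0^{(r-1)}$ exists on $[-1,1]$ and is Hölder of order $p-r+1$.
- **(C2)** The functions $\mu'$ and $V\circ\mu$ are positive and locally Lipschitz on $R$.
- **(C3)** The variable $U_\tau$ has a density bounded by $C$. For every $I\in\mathcal I_K$ with $\pi_I>0$ and every polynomial $f$ of degree less than $r$,
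$$E\{f(U_\tau)^2\mid U_\tau\in I\}\ge c\sup_If^2 .$$
- **(C4)** For some $q\in(0,1]$, there is a piecewise polynomial $f$ of degree less than $r$ on $\mathcal I_K$ with $\|h_\tau(U_\tau)-f(U_\tau)\|_2\le CK^{-q}$.
- **(C5)** The matrix $\mathbf D$ is nonsingular. If $\|\tau\|\le1$, $\eta$ is continuous and $\eta(U_\tau)+\beta^\top\mathbf Z=m_0$ almost surely, then $\theta=\theta_0$.

The second part of (C3) is automatic when $p=1$. Condition (C4) holds if the functions $h_\tau$ are uniformly Hölder of order $q$. The assumptions imply that $E(Y^2\mid\mathbf T)\le C$ and $c\le\rho\le C$.

### A.2. Proof of Theorem 1

**Lemma A.1.** *Let $x_k=\Pi(x_{k-1}+\Lambda z_k/k)$, with $x_0=0$, where $\Pi$ projects onto a centered ball of radius at most $\Lambda$ containing $x^*$. Suppose that, conditionally on the past,*
$$
\langle x_{k-1}-x^*,Ez_k\rangle\le-c\|x_{k-1}-x^*\|^2+C(b+k^{-1/2})\|x_{k-1}-x^*\|,
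$$
*$E\|z_k\|^2\le C\Lambda^2$ and $E\|z_k\|^4\le C\Lambda^4k$. If $\Lambda\ge\max(1,1/c)$, then*
$$
E\|x_k-x^*\|^4\le C\{b^4+\Lambda^8(k+1)^{-2}\}.
$$

**Proof.** Projection does not increase the distance to $x^*$, and
$$
\|x+y\|^4\le\|x\|^4+4\|x\|^2\langle x,y\rangle+8\|x\|^2\|y\|^2+3\|y\|^4 .
$$
Put $v_k=E\|x_k-x^*\|^4$. Young's inequality gives
$$
v_k\le(1-3c\Lambda/k)v_{k-1}+C_1\Lambda b^4/k+C\Lambda^8k^{-3}.
$$
Let $\bar v_k=\max\{v_k-C_1b^4/(3c),0\}$ and $k_0=\lceil3c\Lambda\rceil$. For $k>k_0$,
$$
\bar v_k\le(1-3/k)\bar v_{k-1}+C\Lambda^8k^{-3}.
$$
Multiplying by $k(k-1)(k-2)$ and summing, we obtain
$$
k(k-1)(k-2)\bar v_k\le k_0^3\bar v_{k_0}+C\Lambda^8k.
$$
The bound $v_k\le16\Lambda^4$ controls $\bar v_{k_0}$ and also settles the case $k\le k_0$. ∎

Given their number, the observations falling in $I$ are independent draws from the conditional distribution on that cell.

Let $\eta_I$ be the Taylor polynomial of $\eta_0$ of degree $r-1$ at $u_I$. Since $\pi_I>0$, the point $u_I$ is within $C(K^{-1}+\delta)$ of the support of $U_0$. The coefficient vector of $\eta_I$ in the basis $\phi$ thus has norm at most $L_0+C(K^{-1}+\delta)\le L$. On the cell,
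$$
|\eta_I(U_\tau)+\beta^\top\mathbf Z-m_0|\le C(K^{-p}+\delta). \tag{A.1}
$$

Apply Lemma A.1 to (3.1), with this coefficient vector as $x^*$ and $b=K^{-p}+\delta$. All arguments of $\mu$ lie in a fixed compact interval, so (C2) and (C3) give the negative quadratic term. Clipping changes the conditional mean by at most $Ck^{-1/2}$, and the clipped response has fourth moment at most $Ck$. Rounding adds at most $Ckt^{-2}\le C/k$ to the norm of $z_k$.

For (3.2), condition on the first batch and take the coefficients of $h_{\tau,K}$ as $x^*$. They are bounded by $C$, by (C3). The normal equations are
$$
E[1(U_\tau\in I)\rho\{\mathbf T-h_{\tau,K}(U_\tau)\}\phi^\top]=0. \tag{A.2}
$$
Since $|\rho_2(\hat m)-\rho|\le C|\hat m-m_0|$, the lemma applies with $b=\operatorname{ess\,sup}|\hat m-m_0|$ over the cell.

Finally, a binomial count $k$ with parameters $(t,\pi_I)$ satisfies
$$
E(k+1)^{-2}\le2E\{(k+1)(k+2)\}^{-1}\le2(t\pi_I)^{-2}.
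$$
Averaging over the two counts proves Theorem 1. ∎

### A.3. Initial values and the multilevel score

Let $\eta_*$ agree with $\eta_0$ on the support of $U_0$, be linear on each gap of that support, and be constant beyond its extremes. It is Lipschitz, and it uniquely minimizes $\int_{-1}^1\eta'^2$ among absolutely continuous functions with these values on the support. Also, $\eta_*'(U_0)=\eta_0'(U_0)$ almost surely and $\|\eta_*\|_\infty=L_0$.

Call a nonrandom sequence of inputs $(\theta,\tilde\eta,L)$ *admissible* if $\tilde\eta$ is a candidate spline, $\theta\to\theta_0$, $\tilde\eta'\to\eta_*'$ in $L^2[-1,1]$, and $L_0+1/2\le L\le L_0+3$. A limit that holds along every admissible sequence holds uniformly over any shrinking set of such inputs.

Abbreviate $h_K=h_{\tau,K}(U_\tau)$ and $\mathbf A=\mathbf A(U_\tau)$, and put $w_K=\Lambda^4K/t_K+\delta^2$. We have $K^{-2p}\le K/t_K$ and $\pi_I\le C/K$. For admissible inputs and fits of length $t_K$, Theorem 1 and the definition of $\mathbf A$ therefore give
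$$
\|\pi_Ie_I^2\|_2\le\frac{Cw_K}K,\qquad \frac1K\sum_{I\in\mathcal I_K}\|\mathbf A_I\|^2\le C,\qquad\max_I\|\mathbf A_I\|\le C\Lambda. \tag{A.3}
$$

**Lemma A.2.** *Along admissible inputs,*
$$
\sup_{K\ge N}\|\mathbf A(\mathbf T-h_K)-\xi\|_2\to0, \tag{A.4}
$$
$$
\|\eta_0(U_\tau)+\beta^\top\mathbf Z-m_0-(\theta-\theta_0)^\top\mathbf A_0\mathbf T\|_2=o(\delta). \tag{A.5}
$$
*For a fit on $\mathcal I_N$ of length $\lfloor N^{2p+1}\rfloor$, evaluated at an independent observation,*
$$
\|\hat m-m_0\|_2+\|\mathbf A(\mathbf T-\hat h)-\xi\|_2+\|\psi_N-\ell^*\|_2\to0. \tag{A.6}
$$

**Proof.** The variable $h_K$ is the $\rho$-weighted projection of $h_\tau(U_\tau)$, so (C4) gives
$$
\|h_K-h_\tau(U_\tau)\|_2\le CK^{-q}. \tag{A.7}
$$
Fix $K$ and let $\tau\to\tau_0$. Since $U_0$ is almost surely not a knot, the moments in (A.2) converge. The limiting Gram matrix is nonsingular on every cell charged by $U_0$. The other cells have vanishing probability and bounded coefficients. Hence $h_K\to h_{\tau_0,K}(U_0)$ in $L^2$. Together with (A.7), this yields $h_\tau(U_\tau)\to h_{\tau_0}(U_0)$ in $L^2$.

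Approximate $\eta_*'$ in $L^2[-1,1]$ by continuous functions. The uniform density bound then gives $\tilde\eta'(U_\tau)\to\eta_0'(U_0)$ in $L^2$. Since $\mathbf T$, $h_K$ and $\mathbf A_0$ are bounded, (A.4) follows.

The Lipschitz function $\eta_0$ is differentiable at $U_0$ almost surely, so dominated convergence gives (A.5).

By (A.3), both $\|\hat m-m_0\|_2^2$ and $\|\mathbf A(\hat h-h_N)\|_2^2$ are $O(w_N)=o(1)$. Combining this with (A.4), the boundedness of $\xi$ and $\hat m$, and $E(Y^2\mid\mathbf T)\le C$ proves (A.6). ∎

**Lemma A.3.** *In probability, $\tilde\theta\to\theta_0$, $\tilde\eta\to\eta_*$ uniformly, $\tilde\eta'\to\eta_*'$ in $L^2[-1,1]$, and $\tilde{\mathbf D}\to\mathbf D$.*

**Proof.** Put $\mathcal R(m)=E\{\mu(m)-\mu(m_0)\}^2$. Each batch average in Section 5.1 has mean $\mathcal R(m)-E\mu(m_0)^2$ and variance at most $CN^4n^{-1/4}$. By Chebyshev's inequality and a union bound, all errors, including rounding, are at most $N^{-2}$ with probability tending to one.

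Compare the minimizer with the candidate obtained by rounding $\theta_0$ and the linear interpolant of $\eta_*$. This candidate has risk $O(N^{-2})$. Interpolation does not increase $\int\eta'^2$, and rounding changes the slopes by $O(N^{-1})$. Writing $\tilde m$ for the selected predictor, we obtain
$$
N\mathcal R(\tilde m)+\|\tilde\beta\|^2+\int\tilde\eta'^2\le\|\beta_0\|^2+\int\eta_*'^2+O(N^{-1}). \tag{A.8}
$$

Consider any sequence satisfying (A.8). Both $\tilde\beta$ and the oscillation of $\tilde\eta$ are bounded. Since $\mu$ is strictly increasing and $\mathcal R(\tilde m)\to0$, the value $\tilde\eta(0)$ is bounded too. Every subsequence therefore has a further subsequence along which $\tilde\theta$ converges, $\tilde\eta$ converges uniformly, and $\tilde\eta'$ converges weakly in $L^2$.

By (C5), the limiting parameter is $\theta_0$, and the limiting curve agrees with $\eta_0$ on the support of $U_0$. By (A.8) and weak lower semicontinuity, that curve is $\eta_*$ and $\int\tilde\eta'^2\to\int\eta_*'^2$. The derivatives thus converge strongly. In particular, $L_0+1/2\le L\le L_0+3$ with probability tending to one.

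By (A.6), the conditional mean of $\tilde{\mathbf D}$ given the fits converges to $\mathbf D$ in probability. Its conditional variance is $O(\Lambda^8/t_N)=o(1)$. ∎

**Lemma A.4.** *Let $\bar\ell$ be the average of $\ell^*$ over the $\nu$ observations allotted to (3.4). Along admissible inputs, uniformly for $\sqrt n/2\le\nu\le n$,*
$$
\|\mathbf S_\nu(\theta)+\mathbf D(\theta-\theta_0)-\bar\ell\|_2=o(\delta+\nu^{-1/2}).
$$

**Proof.** The inequalities $p\ge1$ and $a\le q/12$ imply $\bar K\le\nu^{1/2-2a}$. Since also $q\le p$, for $N\le K\le\bar K$ we have
$$
t_K\ge K^{2+2a},\qquad \frac{t_KK^a}\nu\le K^{-a},\qquad M_K\le K,\qquad\frac{\bar K}{t_{\bar K}}\le C\nu^{-1/2-a}. \tag{A.9}
$$
Moreover, $t_N=\lfloor N^{2p+1}\rfloor$ and $w_{K/2}\le Cw_K$.

For the analysis, define the fits and the variables $\Delta_I$ on all cells, whether sampled or not. They are independent of the sampled labels. Write $1_I=1(U_\tau\in I)$.

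*Step 1: the mean on one cell.* By (C2),
$$
\rho_1(\hat m)\{\mu(m_0)-\mu(\hat m)\}=\rho(m_0-\hat m)+O(|m_0-\hat m|^2).
$$
On $I$ we have $|m_0-\hat m|\le\min(C,e_I)$ and $\|\mathbf T-\hat h\|\le C+e_I$. We may therefore drop the quadratic term and replace $\hat h$ by $h_K$, at a cost $O(\|\mathbf A_I\|\pi_Ie_I^2)$. Equation (A.2) then removes the fitted polynomial, leaving
$$
E(1_I\psi_K\mid\text{fits})=\mathbf A_IG_I+O(\|\mathbf A_I\|\pi_Ie_I^2), \tag{A.10}
$$
where $G_I=E\{1_I\rho(\mathbf T-h_K)(m_0-\beta^\top\mathbf Z)\}$ is nonrandom. By (A.3), the sum of the remainders has $L^2$ norm $O(w_K)$.

*Step 2: the bias.* A fit on $\mathcal I_K$ has the same distribution in its two appearances in (3.4). Hence
$$
E\mathbf S_\nu(\theta)=E\psi_{\bar K}=E\{\rho\mathbf A(\mathbf T-h_{\bar K})(m_0-\beta^\top\mathbf Z)\}+O(w_{\bar K}).
$$
Write
$$
m_0-\beta^\top\mathbf Z=\eta_0(U_\tau)-\{\eta_0(U_\tau)+\beta^\top\mathbf Z-m_0\}.
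$$
In the first term, (A.2) allows us to subtract $\eta_I$ on each cell. Conditioning on $U_\tau$ then replaces $\mathbf T$ by $h_\tau(U_\tau)$. By (A.3) and (A.7), this term contributes $O(\bar K^{-p-q})$.

By (A.4), (A.5) and the identity $E\{\rho\xi(\mathbf A_0\mathbf T)^\top\}=\mathbf D$, the second term contributes $-\mathbf D(\theta-\theta_0)+o(\delta)$. Using (A.9), we conclude that
$$
E\mathbf S_\nu(\theta)=-\mathbf D(\theta-\theta_0)+o(\delta+\nu^{-1/2}). \tag{A.11}
$$

*Step 3: the variance of a correction.* Fix $K\ge2N$, and write $t=t_K$, $w=w_K$ and $M=M_K$. For $I\in\mathcal I_{K/2}$ with halves $J_1,J_2$, set
$$
d_I=E(1_I\|h_K-h_{K/2}\|^2),\qquad f_I=\pi_Ie_I^2+\pi_{J_1}e_{J_1}^2+\pi_{J_2}e_{J_2}^2 .
$$
Then $\sum_Id_I\le CK^{-2q}$ and $\|f_I\|_2\le Cw/K$. By (A.2),
$$
G_{J_1}+G_{J_2}-G_I=E[1_I\rho(h_{K/2}-h_K)\{m_0-\beta^\top\mathbf Z-\eta_I(U_\tau)\}].
$$
Its squared norm is at most $Cwd_I/K$, by (A.1) and the Cauchy–Schwarz inequality. Thus (A.10) gives
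$$
E(\Delta_I\mid\text{fits})=b_I+O(\Lambda f_I),\qquad\|b_I\|^2\le C\Lambda^2wd_I/K,
$$
with $b_I$ nonrandom. On the half $J_j$,
$$
\|\psi_K-\psi_{K/2}\|\le C\Lambda^2(1+|Y|)(e_I+e_{J_j}+\|h_K-h_{K/2}\|).
$$
The conditional variance of $\Delta_I$ is therefore at most $C\Lambda^4(d_I+f_I)/t$. The cells are disjoint, so the sum of these bounds also bounds the conditional variance of $\sum_I\Delta_I$. Since $1/t\le w/K$, it follows that
$$
\sum_IE\|\Delta_I\|^2\le C\Lambda^4\frac{wK^{-2q}+w^2}K,\qquad
\operatorname{var}\Big(\sum_I\Delta_I\Big)\le C\Lambda^4\Big(\frac{wK^{-2q}}K+w^2\Big).
$$
Conditioning on the observations and averaging over the sampled labels gives
$$
\operatorname{var}(W_K)\le\operatorname{var}\Big(\sum_I\Delta_I\Big)+\frac K{2M}\sum_IE\|\Delta_I\|^2\le C\Lambda^4\Big(\frac{wK^{-2q}}M+w^2\Big).
$$
The repetitions are independent, so (A.9) yields
$$
\operatorname{var}(\bar W_K)\le C\Lambda^{12}\Big(\frac{K^{1-2q+a}}{M\nu}+\frac{K^{2+a}}{t\nu}+\frac{tK^a}\nu\delta^2\Big)\le C\Lambda^{12}K^{-a}(\nu^{-1}+\delta^2).
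$$
The sum over dyadic $K\ge2N$ is $o(\nu^{-1}+\delta^2)$, because $\Lambda^{12}N^{-a}\to0$.

*Step 4: the coarse level.* In one cycle, the average of $\psi_N-\ell^*$ has variance at most $Cw_N^2+o(1/t')$, by (A.10) and (A.6). There are $\{1-o(1)\}\nu/t'$ independent cycles. The variance of the overall average is thus at most
$$
C\frac{t'}\nu(\Lambda^8N^{-4p}+\delta^4)+o(\nu^{-1})=o(\nu^{-1}+\delta^2),
$$
where we used $\Lambda^8N^{1+a-2p}\to0$. The evaluation observations form a nonrandom subset of size $\{1-o(1)\}\nu$. Their average of $\ell^*$ differs from $\bar\ell$ by $o(\nu^{-1/2})$ in $L^2$.

The levels are independent and $E\ell^*=0$. Combining Steps 3 and 4 with (A.11) proves the lemma. Rounding the running sums contributes only $O(n^{-1})$. ∎

### A.4. Proof of Theorem 2

By Lemma A.3, there is a nonrandom sequence $\epsilon_n\to0$, with $\epsilon_n\ge n^{-1/8}$, that bounds all the initial errors in that lemma with probability tending to one. Condition on any initial values satisfying these bounds. The estimates below are uniform over such values.

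Let $\mathcal E_s$ be the event that $\|\theta^{(j)}-\theta_0\|\le\epsilon_n^{1/2}$ for all $j<s$, and put $x_s=\|(\theta^{(s)}-\theta_0)1_{\mathcal E_s}\|_2$. Let $\bar\ell_s$ be the average of $\ell^*$ in batch $s$. That batch is independent of $\theta^{(s-1)}$, so Lemma A.4 gives
$$
\theta^{(s)}-\theta_0=\mathbf D^{-1}\bar\ell_s+\mathbf r_s,\qquad\|\mathbf r_s1_{\mathcal E_s}\|_2\le o(1)(x_{s-1}+\nu_s^{-1/2}),
$$
uniformly in $s$. In particular, $x_s\le x_{s-1}/4+C\nu_s^{-1/2}$. Since $\nu_s\asymp2^s\sqrt n$,
$$
x_s\le4^{-s}\epsilon_n+C\nu_s^{-1/2}.
$$
It follows that
$$
P(\mathcal E_{s_n+1}^c)\le\epsilon_n^{-1}\sum_sx_s^2\le C(\epsilon_n+n^{-1/2}\epsilon_n^{-1})\to0
$$
and
$$
\sum_s\nu_s\|\mathbf r_s1_{\mathcal E_s}\|_2\le o(1)\sum_s(2^{-s}\sqrt n+\nu_s^{1/2})=o(\sqrt n).
$$
No register overflows on $\mathcal E_{s_n+1}\cap\{\max_i|Y_i|\le n\}$, an event whose probability tends to one.

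The batches omit only $O(\sqrt n)$ observations, so the weighted average in (3.5) satisfies (4.1). Since $E(\ell^*\ell^{*\top})=\mathbf D$, the central limit theorem and the delta method give the normal limit. The memory bounds were proved in Section 5.2. ∎

### A.5. Proof of Theorem 3

**Part (i).** Let $\Theta_n$ be the set of possible outputs, so that $|\Theta_n|\le2^{B_n}$. Root-$n$ consistency implies that the closed sets
$$
\{\theta:\operatorname{dist}(\theta,\Theta_n)\le j/\sqrt n\text{ for all }n\ge j\},\qquad j=1,2,\dots,
$$
cover the given open set. One of them has positive Lebesgue measure. For that $j$, we have $2^{B_n}(2j/\sqrt n)^d\ge c$ for all $n\ge j$.

**Part (ii).** Write $B=\max(B_n,1)$.

*Step 1: pairs of distributions.* For a small $\lambda>0$, let $\beta_1=2n^{-1/2+\lambda}$. Let $K$ be the largest power of two with $K^{p+q}\le c/\beta_1$, and put $\gamma=K^{-q}/2$.

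Take a smooth function $\chi:R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For the $k$th cell $I_k$ of $\mathcal I_K$, put $\chi_k(x)=\chi\{K(x-u_{I_k})\}$. Given $\omega\in\{-1,1\}^K$, let $\Gamma=\gamma\omega_k$ on $I_k$. With this covariate distribution, consider
$$
P_{0,\omega}:\ Y=\varepsilon,\qquad P_{1,\omega}:\ Y=\beta_1v+\varepsilon,\qquad v=Z-\gamma^{-1}\sum_k\omega_k\chi_k(X).
$$
Both belong to $\mathcal P(p,q)$ if $c$ is small. Their linear coefficients are $0$ and $\beta_1$.

Divide the sample into consecutive blocks of length $b=\lceil Kn^{-3\lambda}\rceil$, the last possibly shorter. For small $\lambda$, we have $1\ll b\le K\le n$.

*Step 2: the information passed through one block.* Fix the covariates of a block and its entering state $x$. Let $S'$ be the exit state, $\mathbf y$ the response vector, and $\mathbf v$ the vector of values of $v$. Under $P_{0,\omega}$, the vector $\mathbf y$ is standard normal. The matrix
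$$
\mathbf Q_x=E_0\{E_0(\mathbf y\mid S')E_0(\mathbf y\mid S')^\top\}
$$
therefore does not depend on $\omega$, and $0\preceq\mathbf Q_x\preceq\mathbf I$.

For any vector $\mathbf u$, Jensen's inequality gives
$$
\exp\{\mathbf u^\top E_0(\mathbf y\mid S'=x')\}\le e^{\|\mathbf u\|^2/2}/P_0(S'=x').
$$
Taking $\mathbf u=E_0(\mathbf y\mid S'=x')$ bounds its squared norm by $-2\log P_0(S'=x')$. Averaging over the at most $2^B$ states gives
$$
\operatorname{tr}\mathbf Q_x\le2B\log2. \tag{A.12}
$$

Put $z=\beta_1^2\|\mathbf v\|^2\le16\beta_1^2b/\gamma^2$. The likelihood ratio of $\mathbf y$ equals $1+\beta_1\mathbf v^\top\mathbf y$ plus a remainder with second moment $e^z-1-z$. The likelihood ratio of $S'$ is its conditional expectation. If $z\le1$, the chi-square divergence between the two laws of $S'$, and hence their Kullback–Leibler divergence, is at most
$$
2\beta_1^2\max_x\mathbf v^\top\mathbf Q_x\mathbf v+2z^2. \tag{A.13}
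$$

*Step 3: averaging over the signs.* Let $\omega$ be uniform, and condition on the covariates of this block only. Let $n_k$ be the number of its observations in $I_k$. The signs are conditionally independent, with means
$$
\bar\omega_k=\tanh\Big\{\operatorname{artanh}(\gamma)\sum_{i:X_i\in I_k}Z_i\Big\}.
$$
Thus $|\bar\omega_k|\le2\gamma n_k$, and $\bar\omega_k=\gamma Z_i$ when observation $i$ is alone in its cell.

Let $\bar{\mathbf v}$ be the conditional mean of $\mathbf v$. Let $j_i$ count the other observations of the block in the cell of $X_i$ or in an adjacent cell. If $j_i=0$, then $\bar v_i=0$ exactly. In general $|\bar v_i|\le5j_i$. The count $j_i$ is dominated by a binomial variable with parameters $(b,3/K)$, so
$$
E\|\bar{\mathbf v}\|^2\le Cb^2/K. \tag{A.14}
$$

The matrix $(\chi_k(X_i))_{i,k}$ has row sums at most $3$ and column sums at most $3\max_kn_k$. By Hoeffding's lemma, $\mathbf u=\mathbf v-\bar{\mathbf v}$ is conditionally sub-Gaussian with variance parameter $s^2=9\gamma^{-2}\max_kn_k$. With $\mathbf g$ an independent standard normal vector, and still conditionally on the covariates,
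$$
E\exp\Big(\frac{\mathbf u^\top\mathbf Q_x\mathbf u}{4s^2}\Big)
=E\exp\Big(\frac{\mathbf g^\top\mathbf Q_x^{1/2}\mathbf u}{\sqrt2\,s}\Big)
\le\det(\mathbf I-\mathbf Q_x/2)^{-1/2}\le e^{\operatorname{tr}\mathbf Q_x/2}\le2^B.
$$
Summing over the entering states and applying Jensen's inequality bounds the conditional mean of $\max_x\mathbf u^\top\mathbf Q_x\mathbf u$ by $8s^2B\log2$.

Since $b\le K$, we have $Ee^{n_k}\le C$, and hence $E\max_kn_k\le C\log n$. Together with (A.14), this proves
$$
E\max_x\mathbf v^\top\mathbf Q_x\mathbf v\le C\big(b^2/K+\gamma^{-2}B\log n\big). \tag{A.15}
$$

*Step 4: summing over the blocks.* For fixed $\omega$, the covariates have the same law under both hypotheses. Given all covariates, the states at the block ends form a Markov chain. The chain rule, (A.13) and (A.15) bound the Kullback–Leibler divergence between the laws of the final state, averaged over $\omega$, by
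$$
Cn\beta_1^2\Big(\frac bK+\frac{B\log n}{b\gamma^2}\Big)+\frac{Cn\beta_1^4b}{\gamma^4}
\le C\big\{n^{-\lambda}+n^{6\lambda-\epsilon}\log n+n^{\lambda-1+(1+4q)/(2p+2q)}\big\}.
$$
Since $p\ge1$ and $q<1/2$, we have $1+4q<2p+2q$. The right side therefore tends to zero when $\lambda$ is small enough. The last term also verifies the condition $z\le1$ used in (A.13).

By Pinsker's inequality, for some sequence of signs the two laws of the final state have total variation distance tending to zero. The events $|\check\beta|<\beta_1/2$ and $|\check\beta-\beta_1|<\beta_1/2$ are disjoint. The two error probabilities thus sum to at least $1-o(1)$, which proves (ii).

**Part (iii).** Over $\mathcal P(p,q)$, the constants in (C1)–(C4) are uniform and $3/4\le\mathbf D\le1$. Since $\tau$ is absent, $\mathbf A=\mathbf A_0$. The error in (A.4) is then $O(N^{-q})$, and the remainder in (A.5) is zero.

It remains to check the initial values. Here $\eta_*=\eta_0$, and
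$$
\mathcal R(\tilde m)\ge(\tilde\beta-\beta_0)^2E\operatorname{Var}(Z\mid X)\ge\tfrac34(\tilde\beta-\beta_0)^2 .
$$
By (A.8), both $|\tilde\beta-\beta_0|$ and the $L^2$ error of $\tilde\eta$ are $O(N^{-1/2})$, with probability tending to one uniformly. Since $\int\tilde\eta'^2$ is bounded, $\|\tilde\eta-\eta_0\|_\infty$ also tends to zero uniformly. The derivative $\tilde\eta'$ is not used when $d_1=1$. All remaining estimates in Sections A.3 and A.4 are consequently uniform over $\mathcal P(p,q)$. ∎
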